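# Only Conformal Constraints Are Robust: A Classification for Nonlinear Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability in nonlinear Independent Component Analysis (ICA) is often obtained by constraining the Gram matrix $Df^\top Df$ of the mixing. Buchholz and Schölkopf showed that for local isometries it survives a small average violation of the constraint, and they asked which identifiability results share this robustness. For sources with bounded support, we answer this for every constraint on the Gram matrix that ignores the order and the signs of the sources. In the undercomplete case, invariance under signs suffices. Such a constraint is robust if and only if it forces the mixing to be conformal, up to a fixed scaling of the sources. For conformal constraints we prove the optimal rate of recovery. Every other constraint admits entangled solutions with arbitrarily small misspecification, even when it is exactly identifiable. In the undercomplete case we also classify, without any symmetry assumption, the compact constraints that robustly identify the latent variables up to affine maps.

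## 1 Introduction

A generative model can match the distribution of the data while its latent variables bear no relation to the true factors of variation. This remains so for independent factors (Hyvärinen & Pajunen, 1999). One remedy is to constrain the Jacobian of the mixing. Identifiability is known for local isometries (Horan et al., 2021) and for conformal maps (Hyvärinen & Pajunen, 1999; Buchholz et al., 2022). Maps with orthogonal Jacobian columns were proposed by Gresele et al. (2021), and Simon et al. (2026) study their identifiability under analyticity and a further hypothesis.

Real data satisfy such constraints at best approximately, and algorithms usually impose them through a penalty averaged over the data. Buchholz & Schölkopf (2024) therefore introduced robustness to a small average violation. They established it for local isometries, using the rigidity estimate of Friesecke et al. (2002). Nelson et al. (2026) obtained uniform error bounds for maps that are pointwise close to isometries. Both results concern a neighbourhood of the same class. Buchholz and Schölkopf close by asking which identifiability results are robust and which are brittle.

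We show that the robust classes end at the conformal maps. The obstruction comes from the ambiguities that ICA tolerates: a constraint that accepts a global relabelling of the sources also accepts different labellings in different places. Our contributions are as follows.

1. We classify the robust constraints for ICA (Theorem 3.1).
2. We prove approximate identifiability with the optimal rate for almost conformal mixings. No contrast function and no linear ICA step are needed (Theorem 4.1).
3. We show that a symmetric, scale-free constraint behaves under arbitrarily small misspecification like a bound on the condition number. If it implies no such bound, it excludes no spurious solution (Theorem 5.2).
4. We classify robust linear identifiability without symmetry assumptions (Theorem 6.1).

Section 2 describes the setting, and Section 3 states the classification. Its two directions are treated in Sections 4 and 5, and linear identifiability in Section 6. All proofs are in the appendix. The constants $c,C>0$ may change between occurrences.

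## 2 Setting

Fix $2\le d\le D$ and $1\le p<\infty$. We observe $X=f(S)\in\mathbb R^D$, where the latent variables $S\sim\mathbb P$ are $d$-dimensional.

**Assumption 2.1.** The model $(f,\mathbb P)$ is *$L$-regular* for some $L\geq 1$, in the following sense.

- $\mathbb P$ has a continuous density with values in $[1/L,L]$ on a domain $\Omega\subset\mathbb R^d$, which is the image of $(0,1)^d$ under an $L$-bi-Lipschitz map.
- The map $f:\overline\Omega\to\mathbb R^D$ is continuous and injective. It is $C^1$ in $\Omega$, and the singular values of $Df$ lie in $[1/L,L]$.

We call $(f,\mathbb P)$ an *ICA model* if $\mathbb P$ is a product measure. Then $\Omega$ is a box.

Write $G_f=Df^\top Df$. Two models $(f,\mathbb P)$ and $(g,\mathbb Q)$, with domains $\Omega$ and $\Omega'$, are *equivalent* if $f_*\mathbb P=g_*\mathbb Q$. The second then recovers $\hat S=T(S)$, where $T=g^{-1}\circ f$. This map is a homeomorphism $\overline\Omega\to\overline{\Omega'}$ and a $C^1$ diffeomorphism of the interiors, with

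$$G_f=DT^\top\,(G_g\circ T)\,DT. \tag{1}$$

For $L$-regular models, $T$ is $L^4$-bi-Lipschitz.

A *constraint* is a nonempty set $K$ of positive definite $d\times d$ matrices, and it asks that $G_f(s)\in K$ for all $s$. These are exactly the conditions on the Jacobian alone that do not depend on the orthonormal basis of the observation space. Examples are local isometry, conformality, orthogonal columns, columns of equal length, volume preservation and any restriction on singular values. We call $K$

- *sign-invariant* if $P^\top KP=K$ for all diagonal $P$ with entries $\pm1$;
- *symmetric* if this holds for all signed permutation matrices $P$;
- a *cone* if $\mu K=K$ for all $\mu>0$;
- *conformal* if all its elements are multiples of one matrix $H$.

If a conformal constraint is sign-invariant, then $H$ is diagonal. If it is symmetric, we can take $H=\mathrm{Id}$.

## 3 Classification of robust Constraints

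Let $\operatorname{dist}(G,H)$ be the least $r$ with $e^{-r}H\le G\le e^rH$. This metric is invariant under congruences $G\mapsto A^\top GA$. We measure misspecification by

$$\Theta_K(f)=\big(\mathbb E\,\operatorname{dist}(G_f(S),K)^p\big)^{1/p}.$$

For $K=\{\mathrm{Id}\}$ and $L$-regular models, this is comparable to the quantity of Buchholz & Schölkopf (2024), once an orientation is fixed. We measure anisotropy by

$$\kappa(G)=\log\frac{\lambda_{\max}(G)}{\lambda_{\min}(G)},\qquad \kappa(K)=\sup_{H\in K}\kappa(H).$$

Recovery is measured by the mean correlation coefficient

$$\mathrm{MCC}(S,\hat S)=\max_\pi \frac1d\sum_{i=1}^d|\rho(S_i,\hat S_{\pi(i)})|.$$

For negative results we use the larger quantity $\mathrm{MCC}^*$, in which each $\hat S_j$ may be replaced by any square integrable function of $\hat S_j$.

We call $K$ *robust for ICA* if for every $L$ and $\varepsilon>0$ there is $\delta>0$ such that all equivalent $L$-regular ICA models satisfy

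$$\Theta_K(f),\ \Theta_K(g)\le\delta\quad\Longrightarrow\quad \mathrm{MCC}(S,\hat S)\ge1-\varepsilon .$$

No rate is required, and $\delta$ may depend on $L$.

**Theorem 3.1.** *Assume that $K$ is symmetric, or that $K$ is sign-invariant and $D>d$. Then $K$ is robust for ICA if and only if it is conformal.*

This criterion differs sharply from exact identifiability. Suppose that $K$ is finite. For a correctly specified model the continuous function $G_f$ is constant. If both models are correctly specified, (1) makes $T$ a local isometry between two constant metrics, so $T$ is affine. An affine bijection between boxes is a scaled permutation plus a shift. Thus every finite constraint is exactly identifiable, but a finite symmetric one is robust only if it consists of multiples of the identity.

To see the mechanism, consider the Jacobians

$$\begin{pmatrix}1&1\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&-1\\0&1\end{pmatrix}.$$

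Their Gram matrices differ by the sign of one source, so a sign-invariant constraint accepts both or neither. They agree along the first axis and have the same determinant. A mixing can therefore alternate between them in thin stripes without changing the density. At larger scales it looks like the identity, which the constraint need not contain. Repeating this within the stripes produces a whole neighbourhood of area preserving maps.

In material science this construction is called twinning. Its link with reflection symmetries is Mallard's law.

## 4 Approximate Identifiability for almost conformal Mixings

The positive direction holds in a quantitative form.

**Theorem 4.1.** *Let $p\ge2$ and let $K$ be any constraint. Any two equivalent $L$-regular models whose domains are boxes satisfy*

$$\mathrm{MCC}(S,\hat S)\ge1-C\big(\kappa(K)+\Theta_K(f)+\Theta_K(g)\big)^2,$$

*where $C$ depends only on $d$ and $L$. The exponent $2$ is optimal, both in $\Theta_K$ and in $\kappa(K)$.*

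The main input is a rigidity estimate for maps between boxes. With $|\cdot|$ the Frobenius norm, put

$$W(A)=|A|^2/d-|\det A|^{2/d}.$$

This function is nonnegative and vanishes exactly on multiples of orthogonal matrices.

**Proposition 4.2.** *Let $\Omega,\Omega'$ be boxes with side lengths in $[1/\Lambda,\Lambda]$. Let $T:\overline\Omega\to\overline{\Omega'}$ be a $\Lambda$-bi-Lipschitz bijection that is $C^1$ in $\Omega$. Then there is a scaled permutation matrix $M$ with*

$$\int_\Omega|DT-M|^2\le C(d,\Lambda)\int_\Omega W(DT).$$

For $d\geq3$, stability of conformal maps was studied by Reshetnyak (1994) and by Faraco & Zhong (2005). Our proof instead adapts the length–area argument of Grötzsch, and it includes $d=2$. The difficulty is that $T$ need not map faces to faces.

**Remark 4.3.**

- For $K=\{\mu\,\mathrm{Id}:\mu>0\}$, the theorem applies to every equivalent $L$-regular ICA model with $\Theta_K(g)\le\Theta_K(f)$. In comparison, the ICA theorem of Buchholz & Schölkopf (2024) treats almost isometric mixings, needs a nondegenerate contrast function and selects suitable local extrema. Unlike their statement, ours assumes pointwise bounds on the singular values.
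- Only the supports have to factorize, so the sources may be dependent. Buchholz and Schölkopf expected such a quantitative nonlinear version of identifiability from independent support (Ahuja et al., 2023).

## 5 Brittleness of non-conformal Constraints

For all other constraints the error does not vanish with the misspecification.

**Theorem 5.1.** *Let $K$ satisfy the hypothesis of Theorem 3.1 and not be conformal. There are $L$ and $c_K>0$ such that, for every $\delta>0$, two equivalent $L$-regular ICA models with uniform sources satisfy*

$$\Theta_K(f),\ \Theta_K(g)\le\delta\qquad\text{and}\qquad \mathrm{MCC}^*(S,\hat S)\le1-c_K .$$

*If $K$ is symmetric, the mixings can be taken smooth and the observations uniform on a box. In that case, for any fixed $H\in K$ with $\kappa(H)>0$, one can take $c_K=c(d)\min\{\kappa(H)^4,1\}$, with $L$ depending on $H$.*

For cones, that is, for constraints that ignore the unit of measurement, we can say much more.

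**Theorem 5.2.** *There is $c_d>0$ with the following property. Let $K$ be a symmetric cone, and let $(h,\mathbb Q)$ be any regular ICA model with*

$$\sup_s\kappa(G_h(s))<c_d\min\{\kappa(K)^4,\kappa(K)\}.$$

*Then there are $L$ and $\mathbb Q$-preserving diffeomorphisms $\phi_n$, converging uniformly to the identity, such that $(h\circ\phi_n,\mathbb Q)$ is $L$-regular and $\Theta_K(h\circ\phi_n)\to0$.*

Every mixing that obeys $K$ has anisotropy at most $\kappa(K)$. Conversely, every mixing below the threshold in the theorem is a limit of mixings that almost obey $K$ and generate exactly the same data. The constraint is thus squeezed between two bounds on the condition number, whatever further structure it has.

If $\kappa(K)=\infty$, every regular spurious solution is such a limit. This applies, for instance, to orthogonal columns, to columns of equal length, and to the condition that all but one singular value coincide. The failure is also not confined to specially chosen ground truths.

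**Corollary 5.3.** *Let $K$ be a non-conformal symmetric cone and $(f,\mathbb P)$ a regular ICA model. Suppose that $\kappa(K)=\infty$, or that $f$ is conformal and the density of $\mathbb P$ is uniformly continuous. Then there are $L$ and equivalent $L$-regular models $(g_n,\mathbb P)$ with $\Theta_K(g_n)\to0$ and $\limsup_n\mathrm{MCC}^*(S,g_n^{-1}(X))<1$.*

The proofs borrow from the theory of martensitic microstructure. The planar computation in Lemma C.1 is due to Ball & James (1992), and the volume preserving construction in Lemma B.1 follows Müller & Šverák (1999). Bhattacharya (1992) showed that cubic symmetry allows averaging to the identity. The closest result to our Proposition C.3 is that of Dolzmann & Kirchheim (2003), who proved that the identity is a relative interior point of the quasiconvex hull of a three-well configuration in dimension three. We need every dimension, every symmetric set, and a radius that diverges with the anisotropy.

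## 6 Robust linear Identifiability

Many identifiability proofs first recover the latent variables up to an affine map, without using independence. We call $K$ *linearly robust* if for every $L$ and $\varepsilon>0$ there is $\delta>0$ such that all equivalent $L$-regular models with $\Theta_K(f),\Theta_K(g)\le\delta$ satisfy

$$\min_{A,b}\mathbb E|\hat S-AS-b|^2\le\varepsilon.$$

Theorem 4.1 of Buchholz & Schölkopf (2024) addresses this for $K=\{\mathrm{Id}\}$. Here the classification needs no symmetry.

**Theorem 6.1.** *Let $D>d$ and let $K$ be compact. Then $K$ is linearly robust if and only if $K=\{e^tH:t\in Z\}$ for one matrix $H$ and a set $Z\subset\mathbb R$ whose difference set $Z-Z$ has empty interior.*

In particular, a compact connected constraint is linearly robust only if it is a single matrix. Up to a linear change of the latent variables, this is the class of local isometries.

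## 7 Conclusion

Among the constraints considered here, robustness requires that all angles be prescribed, while the local scale may remain free. An averaged penalty for any other such constraint cannot by itself guarantee recovery. A guarantee must use something more, such as control of higher derivatives, because our counterexamples oscillate rapidly.

Our ICA classification does not cover constraints without sign invariance, nor non-symmetric constraints when $D=d$. Constraints tied to a basis of the observation space, such as sparsity, are also outside its scope. The same is true of unbounded sources, noise and finite samples.

---

# Supplementary Material

Appendix A proves the rigidity estimate. Appendix B constructs measure preserving oscillations, and Appendix C determines which Jacobians they can produce. Appendix D combines these results for ICA, and Appendix E treats linear identifiability.

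We use four classical results.

- **Weak continuity of the determinant.** If uniformly Lipschitz maps converge uniformly, their Jacobian determinants converge weakly (Iwaniec & Martin, 2001).
- **Liouville's theorem.** A nonconstant Lipschitz map on a domain with $DT\in\mathbb R_{\ge0}\mathrm{SO}(d)$ almost everywhere is holomorphic if $d=2$, and is a Möbius map if $d\ge3$ (Iwaniec & Martin, 2001).
- **Nash–Kuiper theorem.** If $D>d$, every smooth Riemannian metric on $\mathbb R^d$ equals $G_f$ on a given ball, for some $C^1$ embedding $f$ of that ball into $\mathbb R^D$ (Nash, 1954; Kuiper, 1955).
- **Majorization.** If $y\in\mathbb R^d$ is majorized by $x$, then up to permutations $y$ arises from $x$ in at most $d-1$ steps. Each step moves two entries towards each other and preserves their sum (Marshall et al., 2011, Chapter 2.B).

## A Proofs for almost conformal Mixings

**Lemma A.1.** *Let $T_n$ be uniformly Lipschitz maps on a ball that converge uniformly to $T$. Suppose that $\det DT_n>0$ and $\int W(DT_n)\to0$. Then $DT_n\to DT$ in $L^d$, and $DT\in\mathbb R_{\ge0}\mathrm{SO}(d)$ almost everywhere.*

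*Proof.* For bounded $A$ with $\det A>0$ we have $0\le|A|^d-d^{d/2}\det A\le CW(A)$. Weak continuity of the determinant and lower semicontinuity of the norm give

$$\lim_n\int|DT_n|^d=d^{d/2}\int\det DT\le\int|DT|^d\le\lim_n\int|DT_n|^d .$$

So both inequalities are equalities. The first gives the pointwise claim, and the second upgrades weak to strong convergence. ∎

Below, a *face* of a box is closed and has dimension $d-1$.

**Lemma A.2.** *Let $\mathcal B,\mathcal B'$ be closed, possibly unbounded boxes, let $V$ be an open ball, and let $F$ be a face of $\mathcal B$ that meets $V$. Let $T:\mathcal B\cap V\to\mathcal B'$ be bi-Lipschitz, with $DT\in\mathbb R_{\ge0}\mathrm{SO}(d)$ almost everywhere and $T(F\cap V)\subset\partial\mathcal B'$. Then $T(F\cap V)$ lies in a single face of $\mathcal B'$.*

*Proof.* If $d\ge3$, then $T$ is a Möbius map without a pole in $\mathcal B\cap V$. It is therefore analytic on the convex set $F\cap V$. Compose with $T$ the affine functions that define the faces of $\mathcal B'$. Their product vanishes on $F\cap V$, so one factor vanishes identically.

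If $d=2$, it suffices by connectedness to show that no relative interior point of $F\cap V$ is mapped to a corner. Otherwise, after rigid motions, $T(0)=0$ and $T$ maps an upper half disc holomorphically into the first quadrant, with the diameter going to the two axes. By Schwarz reflection, $T(z)^2$ extends holomorphically across $0$. It is nonconstant and has nonnegative imaginary part on the upper half disc, so its zero at $0$ is simple. This contradicts $|T(z)|^2\le C|z|^2$. ∎

*Proof of Proposition 4.2.* After a reflection, $\det DT>0$. Put $E=\int_\Omega W(DT)$ and $r_0=1/\Lambda$. Fix $\theta\in(0,1)$ with

$$2\theta(2\Lambda)^{d-2}<(2\Lambda\sqrt d)^{1-d}. \tag{2}$$

Since $DT$ is bounded, we may assume that $E$ is smaller than a constant depending on $d$ and $\Lambda$.

*Step 1: matching the faces.* We claim that there is a bijection $F\mapsto F'$ between the faces of the two boxes that preserves opposite pairs and satisfies $\operatorname{dist}(T(s),F')\le\theta r_0$ on $F$.

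Otherwise take counterexamples with $E\to0$. After translations, a subsequence converges to a bi-Lipschitz bijection $T$ between two boxes. By Lemmas A.1 and A.2, it sends each face $F$ into a face $F'$. The whole target boundary is covered, and a relative interior point of a face lies in no other face. Hence the assignment is bijective and $T(F)=F'$. Opposite faces are exactly the disjoint ones, so they are preserved. Uniform convergence now gives a contradiction.

Fix a face $F$. For $s\in F$, let $t(s)$ be the distance from $T(s)$ to the hyperplane spanned by $F'$. For $x\in F$, call $(x,r)$ *good* if $t\le\theta r$ on $F\cap B(x,r)$. By Step 1, every $(x,r_0)$ is good.

*Step 2: passing to smaller scales.* We claim that there is $\varepsilon_0(d,\Lambda)>0$ such that, for $r\le r_0$,

$$(x,r)\text{ good and }\int_{\Omega\cap B(x,r)}W(DT)\le\varepsilon_0r^d\quad\Longrightarrow\quad(x,r/2)\text{ good}. \tag{3}$$

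Otherwise take counterexamples with $\varepsilon_0\to0$, and rescale them to $y\mapsto(T(x+ry)-T(x))/r$. The rescaled boxes contain $0$ and have sides of length at least $1$. Along a subsequence they converge to possibly unbounded boxes. The maps, extended to $\mathbb R^d$ with a uniform Lipschitz bound, converge locally uniformly. We keep the same notation for the limits.

By Lemmas A.1 and A.2, the set $T(F\cap B(0,1))$ lies in one face. It is contained in $B(0,\Lambda)$ and lies within $\theta$ of the hyperplane of $F'$. Moreover, $F\cap B(0,1)$ contains a $(d-1)$-cube of side $1/(2\sqrt d)$. So the $(d-1)$-dimensional measure of its image is at least the right side of (2).

If the image lay in a face perpendicular to $F'$, its measure would be at most the left side of (2). The face opposite to $F'$ is at distance at least $1>\theta$. Hence the image lies in $F'$. The rescaled functions $t$ therefore tend to zero uniformly on the ball of radius $1/2$, contrary to the choice of the counterexamples.

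*Step 3: the boundary error.* Suppose that $t(x)>0$. By (3), there is a largest radius $r(x)\in\{2^{-j}r_0:j\ge0\}$ at which the energy bound in (3) fails. The pair $(x,r(x))$ is good, so $t(x)\le\theta r(x)$.

Vitali's lemma gives disjoint balls $B(x_j,r_j)$ of this kind whose fivefold enlargements cover $\{t>0\}$. On the $j$-th enlargement, $t\le(\theta+5\Lambda)r_j$. Consequently

$$\int_Ft\le C\sum_jr_j^d\le CE. \tag{4}$$

*Step 4: length and volume.* Compose $T$ with a signed permutation so that the lower and upper faces in direction $i$ are matched with their counterparts. Let $\mu_i$ be the ratio of the $i$-th side of $\Omega'$ to that of $\Omega$, and put $M=\operatorname{diag}(\mu_i)$. Integrating in direction $i$ and using (4) gives

$$\int_\Omega\partial_iT_i\ge\mu_i|\Omega|-CE.$$

Since $\int_\Omega|\det DT|=|\Omega|\prod_i\mu_i$, Jensen's inequality and the AM–GM inequality give

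$$\int_\Omega|DT|^2=dE+d\int_\Omega|\det DT|^{2/d}\le dE+|\Omega|\sum_i\mu_i^2 .$$

Expanding $|DT-M|^2$ and inserting these two bounds proves the claim. ∎

*Proof of the bound in Theorem 4.1.* By (1),

$$\kappa(DT^\top DT)\le\kappa(G_f)+\kappa(G_g\circ T).$$

Also $\kappa(G)\le\kappa(K)+2\operatorname{dist}(G,K)$.

Write the squared singular values of $DT$ as $|\det DT|^{2/d}e^{y_i}$. Then $\sum_i y_i=0$ and $|y_i|\le\kappa(DT^\top DT)\le C$, so

$$W(DT)=\frac{|\det DT|^{2/d}}d\sum_i(e^{y_i}-1-y_i)\le C\kappa(DT^\top DT)^2 .$$

Put $\eta=\kappa(K)+\Theta_K(f)+\Theta_K(g)$. As $T_*\mathbb P=\mathbb Q$ and $p\ge2$, we obtain $\int_\Omega W(DT)\le C\eta^2$. Proposition 4.2 and Poincaré's inequality yield $\mathbb E|\hat S-MS-b|^2\le C\eta^2$ for some $b$.

The variances of the $\hat S_j$ are bounded below, and

$$1-|\rho(S_i,\hat S_j)|\le1-\rho(S_i,\hat S_j)^2=\frac{\min_{\alpha,\beta}\mathbb E(\hat S_j-\alpha S_i-\beta)^2}{\operatorname{Var}\hat S_j}.$$

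Summing over the pairs matched by $M$ gives the bound. Optimality is shown in Appendix D. ∎

## B Measure preserving Oscillations

A *shear* is a matrix $N=an^\top$ with $a\cdot n=0$. It satisfies

$$(\mathrm{Id}+tN)(\mathrm{Id}+t'N)=\mathrm{Id}+(t+t')N,\qquad\det(\mathrm{Id}+tN)=1.$$

For $t_-\le0\le t_+$, we say that a matrix $F$ with $d$ columns *splits* into $F(\mathrm{Id}+t_-N)$ and $F(\mathrm{Id}+t_+N)$. Given a set $\mathcal U$ of injective matrices, put $\mathcal U^{(0)}=\mathcal U$. Let $\mathcal U^{(j+1)}$ consist of the matrices that split into two elements of $\mathcal U^{(j)}$. These sets have three properties.

- They increase with $j$. If a splitting ends in $\mathcal U^{(j)}$, the whole segment between its endpoints lies in $\mathcal U^{(j+1)}$.
- They are open if $\mathcal U$ is open, since nearby matrices can use the same $N$ and $t_\pm$.
- They inherit all upper and lower bounds on singular values from $\mathcal U$. Indeed, both $\sigma_{\max}(F(\mathrm{Id}+tN))$ and $\sigma_{\min}(F(\mathrm{Id}+tN))^{-1}=\|(\mathrm{Id}-tN)(F^\top F)^{-1/2}\|_{\mathrm{op}}$ are convex in $t$.

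In this appendix, $\mathbb P$ is a product measure with a continuous positive density on a box $\Omega$.

**Lemma B.1.** *Fix $s_0\in\Omega$, a shear $N$, numbers $t_-\le0\le t_+$ and $\eta>0$. For every sufficiently small cube $Q$ centred at $s_0$, there are a $\mathbb P$-preserving $C^1$ diffeomorphism $\phi$, compactly supported in $Q$, and a function $t:Q\to[t_-,t_+]$ such that*

$$|D\phi-\mathrm{Id}-tN|\le\eta\ \text{ on }Q,\qquad\mathbb P\big(t\notin\{t_-,t_+\}\mid Q\big)\le\eta .$$

*If $\mathbb P$ is uniform, $\phi$ is smooth.*

*Proof.* If $t_-t_+=0$ or $N=0$, take $\phi=\mathrm{id}$. Otherwise normalize $|n|=1$. We first treat Lebesgue measure on an arbitrary box $Q$.

Choose a smooth periodic function $\gamma$ with mean zero and values in $[t_-,t_+]$ that equals $t_-$ or $t_+$ on most of its period. Let $\Gamma$ be periodic with $\Gamma''=\gamma$. Let $\chi\in C_c^\infty(Q;[0,1])$ equal $1$ on most of $Q$. Put

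$$\psi(s)=\lambda^{-2}\chi(s)\Gamma(\lambda n\cdot s),\qquad Y=(n\cdot\nabla\psi)\,a-(a\cdot\nabla\psi)\,n,\qquad t(s)=\chi(s)\gamma(\lambda n\cdot s).$$

The field $Y$ is divergence free. As $\lambda\to\infty$,

$$Y=O(\lambda^{-1}),\qquad n\cdot Y=O(\lambda^{-2}),\qquad DY=tN+O(\lambda^{-1}).$$

Along a trajectory of duration one, $t$ therefore changes by $O(\lambda^{-1})$. Since $N^2=0$, the time-one map satisfies $D\phi=\mathrm{Id}+tN+O(\lambda^{-1})$. This proves the claim for large $\lambda$.

In general, let $\Psi$ apply the marginal distribution functions coordinatewise. It is a $C^1$ diffeomorphism that maps boxes to boxes and $\mathbb P$ to Lebesgue measure. Apply the construction on $\Psi(Q)$ with the shear $D\Psi(s_0)ND\Psi(s_0)^{-1}$, and conjugate back by $\Psi$. The additional error tends to zero as $Q$ shrinks, because $D\Psi$ is continuous. ∎

**Proposition B.2.** *Let $\mathcal U$ be open, and let $h$ be a $C^1$ map with $Dh\in\mathcal U^{(k)}$ on $\Omega$. For every $\varepsilon>0$ there is a $\mathbb P$-preserving diffeomorphism $\phi$, equal to the identity near $\partial\Omega$, such that*

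$$\|\phi-\mathrm{id}\|_\infty\le\varepsilon,\qquad D(h\circ\phi)\in\mathcal U^{(k)}\text{ on }\Omega,\qquad\mathbb P\big(D(h\circ\phi)\in\mathcal U\big)>1-\varepsilon .$$

*If $\mathbb P$ is uniform, $\phi$ is smooth.*

*Proof.* Suppose that $Dh\in\mathcal U^{(k)}$ everywhere, and that for some $j<k$ the open set $O=\{Dh\in\mathcal U^{(j+1)}\}$ has probability greater than $1-\varepsilon$.

For $s_0\in O$, split $Dh(s_0)$ into two elements of $\mathcal U^{(j)}$. Their segment is a compact subset of the open set $\mathcal U^{(k)}$. On every sufficiently small cube around $s_0$, Lemma B.1 and the continuity of $Dh$ give a map $\phi$ with $D(h\circ\phi)\in\mathcal U^{(k)}$ throughout the cube. Outside a prescribed small fraction of the cube, $D(h\circ\phi)\in\mathcal U^{(j)}$.

By Vitali's theorem, finitely many disjoint such cubes, of diameter at most $\varepsilon/k$, cover $O$ up to arbitrarily small probability. Combine their diffeomorphisms. Points move by at most $\varepsilon/k$, and the new Jacobian lies in $\mathcal U^{(j)}$ with probability greater than $1-\varepsilon$. Apply this for $j=k-1,\dots,0$. ∎

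## C Gram Matrices generated by Symmetry

Splitting descends to Gram matrices, with $G$ moving along the arc $(\mathrm{Id}+tN)^\top G(\mathrm{Id}+tN)$. We define $K^{(j)}$ accordingly. This operation commutes with scaling and with congruences, so $K^{(j)}$ has all the signed permutation symmetries of $K$. Constants in this appendix depend only on $d$.

**Lemma C.1.** *Let $B_\pm=\begin{pmatrix}x_0&\pm z_0\\\pm z_0&y_0\end{pmatrix}$ be positive definite. Then $\{B_+,B_-\}^{(2)}$ contains every positive definite $G=\begin{pmatrix}x&z\\z&y\end{pmatrix}$ with the same determinant, $x\le x_0$ and $y\le y_0$.*

*Proof.* The shear $e_1e_2^\top$ fixes $x$ and replaces $z$ by $z+tx$. If $x=x_0$ and $y\le y_0$, then $|z|\le|z_0|$, so $G$ splits into $B_\pm$. By symmetry, the same holds if $y=y_0$ and $x\le x_0$. In general, $y=(\det G+z^2)/x$ tends to infinity at both ends of the arc. So $G$ splits into two matrices with $y=y_0$ and unchanged $x$. ∎

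Let $B$ be any positive definite $2\times2$ matrix and $J$ the rotation by $\pi/2$. In a rotated basis both diagonal entries of $B$ equal $\frac12\operatorname{tr}B$. There $J^\top BJ$ differs from $B$ only in the sign of the off-diagonal entry. Hence $\{B,J^\top BJ\}^{(2)}$ contains each $G$ with $\det G=\det B$ in either of the following cases.

- **(a)** $\lambda_{\max}(G)\le\frac12\operatorname{tr}B$. Equivalently, $\kappa(G)\le2\log\cosh(\kappa(B)/2)$.
- **(b)** $B$ and $G$ are diagonal and $\operatorname{tr}G\le\operatorname{tr}B$.

**Lemma C.2.** *Let $K$ be sign-invariant and $H\in K$. Let $H_j$ be the leading $j\times j$ block of $H$, and put $\sigma_j=\det H_j/\det H_{j-1}$, with $\sigma_1=H_{11}$. Then*

$$H_j\oplus\operatorname{diag}(\sigma_{j+1},\dots,\sigma_d)\in K^{(d-j)}\qquad(1\le j\le d).$$

*Proof.* Let $b$ be the last column of $H_j$ without its diagonal entry. The shear $(H_{j-1}^{-1}b,0)\,e_j^\top$ moves $H_{j-1}\oplus\sigma_j$ along the arc

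$$\begin{pmatrix}H_{j-1}&tb\\tb^\top&\sigma_j+t^2\,b^\top H_{j-1}^{-1}b\end{pmatrix}.$$

At $t=1$ this is $H_j$. At $t=-1$ it is $H_j$ with the sign of coordinate $j$ reversed. The claim follows by downward induction on $j$. ∎

**Proposition C.3.** *There are $k_d\in\mathbb N$ and $c_d>0$ such that, for every symmetric $K$ and every $H\in K$,*

$$K^{(k_d)}\supset\big\{G:\ \det G=\det H,\ \ \kappa(G)\le c_d\min\{\kappa(H)^4,\kappa(H)\}\big\}.$$

*Proof.* Normalize $\det H=1$ and write $\kappa=\kappa(H)$. We may assume $\kappa>0$.

*Step 1: one anisotropic diagonal matrix.* Some principal $2\times2$ block $B$ of $H$ satisfies $\kappa(B)\ge c\min\{\kappa,1\}$. Indeed, if all such blocks have anisotropy at most a small $\varepsilon$, then $|H/H_{11}-\mathrm{Id}|\le C\varepsilon$, and hence $\kappa\le C\varepsilon$.

Permute the coordinates so that $B=H_2$. Lemma C.2 and case (a) give a diagonal matrix $\Sigma$ such that

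$$G\oplus\Sigma\in K^{(d)}\quad\text{whenever }\det G=\det B\text{ and }\kappa(G)\le c\min\{\kappa^2,1\}. \tag{5}$$

If $\kappa\ge2d\log d$, permute instead so that $H_{11}$ is the largest diagonal entry. Then $\sigma_1\ge\lambda_{\max}(H)/d\ge e^{\kappa/d}/d$, while $\min_j\sigma_j\le1$. So the matrix $\operatorname{diag}(\sigma_j)\in K^{(d-1)}$ has anisotropy at least $\kappa/(2d)$.

In either case, $K^{(d)}$ contains a diagonal matrix $\Delta$ of determinant one with $\kappa(\Delta)\ge c\min\{\kappa^2,\kappa\}$.

*Step 2: all diagonal matrices of smaller anisotropy.* Write $\Delta=\operatorname{diag}(e^{x_i})$ with $x_1\ge\dots\ge x_d$ and $\sum_i x_i=0$. For $1\le l<d$,

$$\sum_{i\le l}x_i=\frac1d\sum_{i\le l<j}(x_i-x_j)\ge\frac{\kappa(\Delta)}d .$$

Thus $x$ majorizes every $y$ with $\sum_i y_i=0$ and $\max_i|y_i|\le\kappa(\Delta)/d^2$. By case (b), moving two entries towards each other costs two levels of splitting. Hence $K^{(3d)}$ contains every diagonal matrix of determinant one with anisotropy at most $c\min\{\kappa^2,\kappa\}$.

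*Step 3: reduction to diagonal matrices.* Put $\varrho=\sqrt\omega+\omega$. We claim that every $G$ with $\kappa(G)\le\omega$ splits, in a number of levels depending only on $d$, into diagonal matrices with anisotropy at most $C\varrho$.

We use induction on $d$, the case $d=1$ being trivial. Write

$$G=\begin{pmatrix}B&b\\b^\top&\sigma+b^\top B^{-1}b\end{pmatrix},\qquad\gamma^2=b^\top B^{-1}b/\sigma ,$$

where $B$ now has size $d-1$. The eigenvalues of $B$ and the number $\sigma=1/(G^{-1})_{dd}$ lie between the extreme eigenvalues of $G$. Kantorovich's inequality gives

$$1+\gamma^2=G_{dd}(G^{-1})_{dd}\le\cosh^2(\omega/2),\qquad\text{so}\qquad\gamma\le\sinh(\omega/2).$$

Shears in the first $d-1$ coordinates preserve $\det B$, $\sigma$ and $\gamma$. By the induction hypothesis, they reduce us to diagonal $B$ with $\kappa(B\oplus\sigma)\le C\varrho$. After the diagonal congruence by $(B\oplus\sigma)^{-1/2}$, we have $B=\mathrm{Id}$, $\sigma=1$ and $|b|=\gamma$.

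The shears $ae_d^\top$ fix $B$ and $\sigma$ and move $b$ along arbitrary lines. The vector $b$ is the mean of the $d-1$ vectors $(d-1)b_ie_i$. So $d-2$ further levels reduce us to $b=\beta e_i$ with $|\beta|\le d\gamma$. The only nontrivial block is now

$$\begin{pmatrix}1&\beta\\\beta&1+\beta^2\end{pmatrix},$$

whose largest eigenvalue is at most $(1+d\gamma)^2$. By case (a), it splits in two levels into $\operatorname{diag}(e^{\pm r},e^{\mp r})$, where $\cosh r=(1+d\gamma)^2$. This gives $r\le C\varrho$. Undoing the congruence proves the claim.

Finally, take $\omega=c_d\min\{\kappa^4,\kappa\}$ with $c_d$ small. Then $C\varrho\le c\min\{\kappa^2,\kappa\}$, so Step 2 covers all diagonal matrices produced in Step 3. ∎

## D Proofs for the Results on ICA

We first record a consequence of Proposition B.2. Let $K_0\subset K$ be compact, and let $(h,\mathbb P)$ be a regular ICA model with $G_h\in K_0^{(k)}$ everywhere. Apply the proposition to $\mathcal U=\{F:\operatorname{dist}(F^\top F,K_0)<\varepsilon\}$ with $\varepsilon\le1$. It gives an equivalent model $(h\circ\phi,\mathbb P)$ with

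$$\|\phi-\mathrm{id}\|_\infty\le\varepsilon,\qquad\Theta_K(h\circ\phi)\le C\varepsilon^{1/p}. \tag{6}$$

Neither $C$ nor the regularity constant depends on $\varepsilon$, because splitting preserves bounds on singular values.

*Proof of Theorem 5.2.* Choose $H\in K$ with $\sup\kappa(G_h)\le c_d\min\{\kappa(H)^4,\kappa(H)\}$. Let $K_0$ consist of all matrices $\mu P^\top HP$, with $\mu>0$ and $P$ a signed permutation, whose determinant lies between the infimum and the supremum of $\det G_h$. By Proposition C.3, $G_h\in K_0^{(k_d)}$ everywhere. Now use (6). ∎

Next we need an entangling map. Put

$$Y(s)=(\sin\pi s_1\cos\pi s_2,\,-\cos\pi s_1\sin\pi s_2,\,0,\dots,0),\qquad m_\tau=(\mathrm{id}+\tau Y)\circ(\mathrm{id}-\tau Y)^{-1}.$$

**Lemma D.1.** *For small $\tau>0$, the map $m_\tau$ is a smooth volume preserving diffeomorphism of $[0,1]^d$ with inverse $m_{-\tau}$. It acts only on the first two coordinates, and*

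$$Dm_\tau=\mathrm{Id}+O(\tau),\qquad(Dm_\tau)_{12}+(Dm_\tau)_{21}=0 .$$

*Let $S$ be uniform on the cube and $|\hat S-m_\tau(S)|\le\tau^2$. Then $S_1$ has $L^2$ distance at least $\tau/2$ from every function of a single $\hat S_j$, and $\mathrm{MCC}^*(S,\hat S)\le1-\tau^2/d$.*

*Proof.* The maps $\mathrm{id}\pm\tau Y$ are diffeomorphisms of $\mathbb R^d$. They preserve the hyperplanes of all faces, and hence the cube.

The planar block $M$ of $DY$ has trace zero and $M_{12}+M_{21}=0$. Therefore $\det(\mathrm{Id}+\tau M)=\det(\mathrm{Id}-\tau M)$. Since $M^2=-\det(M)\,\mathrm{Id}$, the matrix $(\mathrm{Id}+\tau M)(\mathrm{Id}-\tau M)^{-1}$ is a linear combination of $\mathrm{Id}$ and $M$. This proves the first part.

For the second part, let $Z=m_\tau(S)$, which is uniform. In all our applications $\hat S$ is uniform as well, and we use the lemma only in that case; so assume that $\hat S$ is uniform on the cube. Then

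$$S_1=(m_{-\tau}(Z))_1=\hat S_1-2\tau Y_1(\hat S)+O(\tau^2).$$

We have $\mathbb E[Y_1(\hat S)\mid\hat S_1]=0$ and $\mathbb E\,Y_1(\hat S)^2=1/4$. So the distance from $S_1$ to the functions of $\hat S_1$ is at least $\tau-O(\tau^2)$. For $j\ne1$, its distance to the functions of $\hat S_j$ is at least $12^{-1/2}-O(\tau)$. As $\operatorname{Var}S_1=1/12$, every correlation involving $S_1$ satisfies $1-\rho^2\ge3\tau^2$, and thus $|\rho|\le1-\tau^2$. ∎

Accordingly, uniformity of $\hat S$ is part of the hypothesis of the second part of Lemma D.1.

*Optimality in Theorem 4.1.* Take uniform sources, $f=\mathrm{id}$ and $g=m_{-\tau}$. Then $1-\mathrm{MCC}\ge\tau^2/d$. For $K=\{\mathrm{Id}\}$ we have $\Theta_K(g)\le C\tau$. For $K=\{G:\kappa(G)\le C\tau\}$, both models are correctly specified. ∎

In the undercomplete case we can prescribe the transition map first and construct the mixings afterwards. For a compact set $K_0\subset K$, define the open set

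$$\mathcal V_\varepsilon=\{A\in\mathrm{GL}(d):\operatorname{dist}(A^\top H'A,H)<\varepsilon\text{ for some }H,H'\in K_0\}.$$

**Lemma D.2.** *Let $D>d$ and $\varepsilon\le1$, and let $\mathbb P$ be uniform on a box $\Omega$. Let $T:\Omega\to\mathbb R^d$ be a $\Lambda$-bi-Lipschitz $C^1$ map with $\mathbb P(DT\in\mathcal V_\varepsilon)>1-\varepsilon$. Then $T=g^{-1}\circ f$ for equivalent $L$-regular models $(f,\mathbb P)$ and $(g,T_*\mathbb P)$ with $\Theta_K(f),\Theta_K(g)\le C\varepsilon^{1/p}$. Here $L$ and $C$ depend only on $\Omega$, $\Lambda$ and $K_0$.*

*Proof.* Choose finitely many disjoint compact sets $E_j$ of total probability greater than $1-\varepsilon$, such that one pair $H_j,H_j'$ witnesses $DT\in\mathcal V_\varepsilon$ throughout $E_j$. A partition of unity gives a smooth metric $G$ on $\mathbb R^d$ that takes values in the convex hull of $K_0$ and equals $H_j$ on $E_j$.

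By the Nash–Kuiper theorem, $G=G_f$ for a $C^1$ embedding $f$ of a ball containing $\overline\Omega$. Put $g=f\circ T^{-1}$. By (1), $\operatorname{dist}(G_g\circ T,H_j')<\varepsilon$ on $E_j$. Everywhere, both Gram matrices are bounded above and below in terms of $\Lambda$ and $K_0$. ∎

*Proof of Theorem 5.1.* We regard $\mathbb R^d$ as a subspace of $\mathbb R^D$.

*Case 1: $K$ is symmetric.* Fix $H\in K$ with $\kappa(H)>0$, and let $K_0$ be its orbit under signed permutations. Apply (5) to $K_0$, and let $A$ be the positive diagonal matrix with $A^2=(\det B)^{1/2}\,\mathrm{Id}_2\oplus\Sigma$.

For $\tau=c\min\{\kappa(H)^2,1\}$, the Gram matrices of both $s\mapsto As$ and $Am_{-\tau}$ lie in $K_0^{(d)}$ everywhere. With uniform sources on the unit cube, (6) gives smooth mixings

$$f=A\phi_0,\qquad g=A\,m_{-\tau}\circ\phi_1$$

with misspecification at most $C\varepsilon^{1/p}$. Both generate the uniform distribution on $A(0,1)^d$. Their transition map $\phi_1^{-1}\circ m_\tau\circ\phi_0$ preserves the uniform distribution and lies within $C\varepsilon$ of $m_\tau$. For small $\varepsilon$, Lemma D.1 proves the claim with $c_K=\tau^2/d$.

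*Case 2: $K$ is sign-invariant and contains a non-diagonal matrix $H$.* Relabel the coordinates so that $H_{12}\ne0$, and let $K_0$ be the orbit of $H$ under sign changes. By Lemmas C.2 and C.1, there is a diagonal $\Sigma$ such that $G\oplus\Sigma\in K_0^{(d)}$ whenever

$$\det G=\det H_2,\qquad G_{11}\le H_{11},\qquad G_{22}\le H_{22}.$$

Choose $\theta$ so that $G_0=\theta\operatorname{diag}(H_{11},H_{22})$ has this determinant. Then $\theta<1$, so both inequalities are strict at $G_0$. The argument of Case 1 applies with $A^2=G_0\oplus\Sigma$ and a sufficiently small fixed $\tau$.

*Case 3: $D>d$ and $K$ consists of diagonal matrices.* Two of them are not proportional. After rescaling and relabelling the sources, we may assume that $K_0=\{\mathrm{Id},\Delta\}\subset K$, with $q=\Delta_{11}/\Delta_{22}>1$. All maps below act on the first two coordinates.

For $\alpha,\beta>0$, let $R_{\alpha,\beta}$ be the linear reflection that fixes $(1,\alpha)$ and reverses $(1,-\beta)$. Explicitly,

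$$R_{\alpha,\beta}=\mathrm{Id}-2a_\beta n^\top,\qquad n=(\alpha,-1),\qquad a_\beta=\frac{(1,-\beta)}{\alpha+\beta}.$$

It preserves the form $\mathrm{Id}$ if $\alpha\beta=1$, and the form $\Delta$ if $\alpha\beta=q$. For fixed $\alpha$, the vector $a_\beta$ moves monotonically along the line $\{a:n\cdot a=1\}$, and

$$R_{\alpha,\beta'}=R_{\alpha,\beta}\big(\mathrm{Id}+2(a_\beta-a_{\beta'})n^\top\big).$$

Hence, if $1<\alpha\beta<q$, then $R_{\alpha,\beta}$ splits into $R_{\alpha,1/\alpha}$ and $R_{\alpha,q/\alpha}$. In particular, it lies in $\mathcal V_\varepsilon^{(1)}$ for every $\varepsilon>0$.

Let $\Pi$ exchange the first two coordinates, put $A=\operatorname{diag}(1,q^{1/4},1,\dots,1)$, and define

$$T_0=A\,\Pi\circ m_\tau\circ A^{-1}.$$

This map preserves the uniform distribution on $A(0,1)^d$. By Lemma D.1, the planar block of $DT_0$ has trace zero and determinant $-1$, so it is a reflection. For $\tau=0$ it equals $R_{\alpha,\alpha}$ with $\alpha=q^{1/4}$. For a small fixed $\tau$, it is therefore everywhere of the form $R_{\alpha,\beta}$ with $1<\alpha\beta<q$.

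Proposition B.2 gives a measure preserving map $T=T_0\circ\phi$ within $C\varepsilon$ of $T_0$, with $\mathbb P(DT\in\mathcal V_\varepsilon)>1-\varepsilon$. Its bi-Lipschitz constant is bounded independently of $\varepsilon$. Lemma D.2 realizes $T$ by two ICA models with uniform sources. Scaling and permuting coordinates does not change $\mathrm{MCC}^*$, so Lemma D.1 completes the proof. ∎

*Proof of Theorem 3.1.* Theorem 5.1 gives necessity. Conversely, let $K$ be sign-invariant and conformal. A fixed diagonal rescaling of the sources turns it into a constraint with $\kappa(K)=0$. This changes $L$, but not the misspecification or the MCC, so Theorem 4.1 applies when $p\geq 2$. For $p<2$, the function $\operatorname{dist}(G_f,K)$ is bounded in terms of $L$ and $K$. Its $L^2$ norm therefore tends to zero with its $L^p$ norm. ∎

*Proof of Corollary 5.3.* Let $\Psi$ apply the marginal distribution functions of $\mathbb P$. The map $u=\Psi^{-1}\circ m_{-\tau}\circ\Psi$ preserves $\mathbb P$, and $(f\circ u,\mathbb P)$ is a regular model. If the density is uniformly continuous, then $Du\to\mathrm{Id}$ uniformly as $\tau\to0$. Under either hypothesis, Theorem 5.2 thus applies to $h=f\circ u$ for a small fixed $\tau$.

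Put $g_n=h\circ\phi_n$ and $T_n=g_n^{-1}\circ f$. The maps $\Psi\circ T_n\circ\Psi^{-1}$ preserve the uniform distribution and converge uniformly to $m_\tau$. By Lemma D.1, $\Psi_1(S_1)$ eventually has distance at least $\tau/2$ from every function of a single $\hat S_j$. Since $\Psi_1$ is Lipschitz, $S_1$ has distance at least $c\tau$ from all such functions. ∎

## E Proof for linear Identifiability

*Proof of Theorem 6.1.* We use Lemma D.2 with $K_0=K$.

*Two non-proportional matrices.* Suppose that $H_1,H_2\in K$ are not proportional. Choose $n$ such that $H_1^{-1}n$ and $H_2^{-1}n$ are not parallel, and put

$$a_j=\frac{H_j^{-1}n}{n\cdot H_j^{-1}n},\qquad R_j=\mathrm{Id}-2a_jn^\top .$$

Then $R_j^\top H_jR_j=H_j$, $n\cdot a_j=1$ and $a_1\ne a_2$. Let $\psi_k$ be smooth, with $0\le\psi_k'\le1$ and $\psi_k(t)=\max\{t,0\}$ for $|t|\ge1/k$. On $(-1,1)^d$ define

$$T_k(s)=R_1s+2\psi_k(n\cdot s)(a_1-a_2).$$

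Since $n\cdot T_k(s)=-n\cdot s$, these maps can be inverted explicitly, and they are uniformly bi-Lipschitz. Their Jacobians equal $R_1$ or $R_2$ outside a shrinking slab, and they converge uniformly to a map that is not affine. By Lemma D.2, $K$ is not linearly robust.

It remains to treat $K=\{e^tH:t\in Z\}$ with $Z$ compact. After a linear change of the latent variables, $H=\mathrm{Id}$.

*The difference set contains an interval.* The inversion $T(s)=s/|s|^2$ satisfies $DT^\top DT=|s|^{-4}\,\mathrm{Id}$. Restrict it to a small closed cube on which $-4\log|s|\in Z-Z$. Then $DT\in\mathcal V_\varepsilon$ everywhere, for every $\varepsilon$. Lemma D.2 realizes this fixed non-affine map with arbitrarily small misspecification.

*The difference set has empty interior.* Consider any sequence of pairs of equivalent $L$-regular models whose misspecifications tend to zero. By (1), their transition maps $T_k:\Omega_k\to\Omega_k'$ satisfy

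$$\int_{\Omega_k}\operatorname{dist}\big(DT_k^\top DT_k,\{e^t\,\mathrm{Id}:t\in Z-Z\}\big)^p\to0. \tag{7}$$

After translations and reflections, and along a subsequence, $\det DT_k>0$ and the parametrizations of $\Omega_k$ converge uniformly to that of a domain $\Omega$. Uniformly Lipschitz extensions of the $T_k$ converge locally uniformly to a map $T$, which is bi-Lipschitz on $\Omega$.

By (7) and Lemma A.1, $T$ is conformal in $\Omega$ and $DT_k\to DT$ locally in $L^d$. By Liouville's theorem, $DT^\top DT=e^{t(s)}\,\mathrm{Id}$ for a continuous function $t$. Strong convergence and (7) show that $t$ takes values in the compact set $Z-Z$. This set contains no interval and $\Omega$ is connected, so $t$ is constant.

Hence $T$ agrees on $\overline\Omega$ with an affine map $s\mapsto As+b$, and $\sup_{\Omega_k}|T_k(s)-As-b|\to0$. Every such sequence thus has a subsequence along which the error tends to zero. This proves linear robustness. ∎
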